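# Key–Value Tree Magmas: Infinite Models for 60 More Order-Five Austin Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Austin law is a magma identity that has an infinite model but no nontrivial finite one. The Equational Theories Project (ETP) lists 96 candidates of order five whose finite models are all trivial. Zhao, Wu, Yang and Miao gave infinite models for 32 of them, 28 of which were new. We decide 62 of the other 64. We construct infinite models for 60, and we show that the dual pair E5834/E40037 implies x = y. Together with the earlier results, this makes 92 candidates Austin laws and two trivial laws. The dual pair E9663/E36487 stays open. Our proofs are by hand and have not been machine-checked. The absence of nontrivial finite models is quoted from ETP.

## 1 Introduction

A single identity in one binary operation can rule out every nontrivial finite model and still have an infinite one [1]. ETP searched the laws of order five for this behaviour. It found 96 laws with only trivial finite models for which the infinite case remained open [2, 3]. Four were settled by ALPS [9]. The main theorem of Zhao, Wu, Yang and Miao [10] settles 28 more, using operations on trees that form a pair unless a Horn clause prescribes another output. Their bounded searches give no model for the other 64.

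The difficulty is that a product inside the law may itself be exceptional. Sometimes an induction excludes this. Sometimes it really occurs and forces new products that the law does not display. We treat both situations.

This paper contributes:

1. a recursive construction of tree magmas with a three-part soundness criterion, which gives models for 17 dual pairs;
2. tree magmas with additional exceptional products, which give models for nine pairs;
3. models on a free group with one extra point for four pairs;
4. a short derivation of x = y from E5834.

The resulting classification is Theorem 1. None of our 60 laws is among the 32 of [10], and we know of no earlier explicit model for any of them. However, [10] also reports Twee saturations for some laws that it does not name, and its counts leave room for up to six of ours. Thus at least 54 of the classifications are new, to our knowledge.

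Sections 2 and 3 give the setting and the general construction. Sections 4–8 build the models, and Section 9 assembles the classification.

## 2 Problem setting

We use ETP's numbering and write the operation as a·b or ab. The order of a law is its number of operation symbols.

**Definition 1.** A law is an *Austin law* if it has an infinite model and no finite model with more than one element.

Reversing all products turns a law into its *dual*, and a model into a model of the dual. We therefore treat one law from each dual pair. The 96 candidates form 48 pairs. Sixteen are shown to be Austin in [10], and the other 32 are listed in the Appendix.

**Fact (ETP [3]).** Every finite model of each of the 96 candidates is trivial.

## 3 A language for infinite tree magmas

### 3.1 The carrier

Let T be the infinite set of finite trees generated from one leaf by pairing ⟨a,b⟩. The children of a pair t are λt and ρt. A *square* is a pair ⟨a,a⟩, and ∗ denotes an unspecified tree.

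Inequalities between trees compare their heights h. We write a ≪ b for h(a) ≤ h(b) − 2. A tree is *earlier* than another if it is lower, or has equal height and a lower left child. This relation is well founded.

### 3.2 Keys and values

**Definition 2.** A *decoder* assigns to certain pairs t, called *coded*, a *key* κt and a *value* δt, with δt ≤ t and δt ≠ t. It is *low* if always κt, δt < t. Its operation is a·t = δt if a = κt, and a·t = ⟨a,t⟩ otherwise. In the first case the product *reduces*, and in the second it is *free*.

Put Y(c) = {a·c : a ∈ T} and Q(c) = {(a·c)·c : a ∈ T}. Whenever we write κc or δc, the tree c is understood to be coded. We use the next lemma without comment.

**Lemma 1.** We have c ∉ Y(c), the map a ↦ a·c is injective, and no element of Y(c) is lower than δc. For a low decoder, moreover:

- Y(δc) ∩ Y(c) = ∅;
- a < c or a < a·c;
- (a·c)·c equals ⟨a·c,c⟩, unless κc = δc = a, in which case it equals a.

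*Proof.* An element of Y(c) is either ⟨a,c⟩, which is higher than c, or δc. Compare heights and right children. ∎

### 3.3 The recursive construction

Consider a law x = y·F with F = F₁·F₂. An *evaluation* chooses x, y, z, computes the values p, q of F₁, F₂, and has *output* t = ⟨p,q⟩. A *guard* is a condition on evaluations. It is empty unless we state one.

We define a low decoder by recursion. Suppose that all products with right factor earlier than t are defined. Look for an evaluation with output t that uses only these products, satisfies the guard, and has x, y < t. If there is one, choose one and put κt = y and δt = x. Otherwise leave t uncoded.

**Proposition 1 (Soundness).** The resulting magma satisfies the law if every evaluation has the following properties.

- **(C1)** It satisfies the guard, has x, y < t, and uses only right factors earlier than t.
- **(C2)** Its output determines x and y.
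- **(C3)** The product p·q is free.

*Proof.* By (C1), t is coded. Later stages do not alter the evaluation chosen for t, so (C2) gives κt = y and δt = x. By (C3), y·(p·q) = y·t = x. ∎

We comment on right factors only when they need not be lower than t.

## 4 Direct applications

**Proposition 2.** The fourteen laws named in this section have infinite models.

We verify (C1)–(C3) for each group.

### 4.1 E5093 and E5107

Here F = y·(y·g) with g = a·(b·y) and {a,b} = {x,z}. The guard says that y·g is free. Coded trees thus have the form t = ⟨y,⟨y,g⟩⟩, with key y. Let H(y) be the set of all such g. Each is one of

⟨a,⟨b,y⟩⟩, ⟨a,δy⟩, δδy, δ⟨a,y⟩,

with a = b = λy in the last case. In all cases a, b < ⟨y,g⟩, so δt < ρt for every coded t. Hence the last two forms are lower than y, and y ∉ H(y).

We show by induction on y that y and ⟨λy,y⟩ are not both coded, and that H(y) ∩ Y(y) = ∅. Suppose y = ⟨k,⟨k,g⟩⟩ and ⟨k,y⟩ are coded. Then g and ⟨k,g⟩ lie in H(k). The latter has one of the first two forms, so g ∈ Y(k), contrary to induction. For disjointness, the first three forms are never in Y(y). The fourth is lower than y and occurs only for uncoded y.

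The four forms can now be told apart, which gives (C2). If y·g reduced, then g = ⟨y,⟨y,g′⟩⟩ with g′ ∈ H(y) and ⟨y,g′⟩ ∈ Y(y). This gives y = g′ ∈ H(y), so the guard always holds. If y·⟨y,g⟩ reduced, then g = ⟨y,g′⟩ with g′ ∈ H(y) ∩ Y(y). This proves (C3).

### 4.2 E5947, E6878 and E7763

Here F = y·g, and keys are left children.

In the first two laws g = a·(u·y) with {a,u} = {x, z·x}. Since a ≠ u, g is ⟨a,⟨u,y⟩⟩, ⟨a,δy⟩ or δδy. So ⟨y,g⟩ determines a and u and is higher than both. Also g ∉ Y(y). If y·g reduced, then g = ⟨y,g′⟩ with g′ in the same list. But g > y forces g′ ∈ Y(y).

In E7763, g = p·y with p = z·(x·z), and every coded t has ρt ∈ Y(κt). Hence z is not the key of ⟨x,z⟩, and p = ⟨z,x·z⟩. This gives (C1) and (C2). Likewise y is not the key of ⟨p,y⟩, which gives (C3).

### 4.3 E13764, E13849 and E13992

Here F = p·c, where p = a·q, q = (b·c)·c, and (a,b,c) is a permutation of (x,y,z).

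No tree ⟨u,c⟩ with u ∈ Y(c) is coded. Otherwise take an earliest one. Then u = a′·q′ for an earlier q′ ∈ Q(c). If q′ = ⟨u′,c⟩, it is uncoded, so u = ⟨a′,q′⟩ ∉ Y(c). If q′ = δc, then u ∈ Y(δc) ∩ Y(c).

Thus p = ⟨a,⟨b·c,c⟩⟩, or else b = κc = δc and p ∈ {⟨a,δc⟩, δδc}. This gives (C1) and (C2). Since p > c or p ∈ Y(κc), we have p ≠ κc, which is (C3).

### 4.4 E11205 and E11280

Here F = (y·(a·y))·(b·y), with x = a and x = b respectively. Every coded t has ρt ∈ Y(κt), so p = y·(a·y) is free. This gives (C1) and (C2).

If p is the key of b·y, then b·y = ⟨b,y⟩ and y ∈ Y(p), so y = δp. Write p = ⟨⟨k,a′·k⟩, b′·k⟩. In E11205, δp = a′ < λp = y, a contradiction. In E11280, b′ = y > k, so a·y = ρp = ⟨y,k⟩, which is not in Y(y).

### 4.5 E5833 and E9603

Here F = a·(y·w) with w = u·y. In E5833, a = x and u = z·x. In E9603, a = z·x and u = x. The guard says that y·w is free. Then κt = λρt, so y is not the key of ⟨u,y⟩, and the guard always holds. This gives (C1) and (C2).

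Suppose a is the key of ⟨y,w⟩. Then w = ⟨a,u′·a⟩, with u′ ∈ Y(y) in E5833 and y ∈ Y(u′) in E9603. Since a ≠ u, we have w = δy, so u′ < δy. In E5833 this contradicts u′ ∈ Y(y). In E9603, y ∈ Y(u′) gives u′ = ρy, whereas every coded t has δt < ρt.

### 4.6 E12883

Here F = p·y with p = x·v, v = z·w and w = y·x. Keys are right children. Use the guard x ≪ t. For this law only, break ties in "earlier" by the right child.

If x·v reduces, then ρv = x ≠ w. Hence v = δw, w = ⟨y,x⟩ and x < v < y. So either p = ⟨x,v⟩ or x, p < y, and the guard holds. Also ⟨y,x⟩ is earlier than ⟨p,y⟩, so (C1) holds. The same dichotomy shows that a coded ⟨y,x⟩ with x < y has value λy and satisfies ρy ∈ Y(x·λy).

If p ≥ y, then x = λp and p·y is free. If p < y, then x, v < y, so v = δ⟨y,x⟩ = λy. Thus p = x·λy determines x. Moreover ρy ∈ Y(p), so p ≠ ρy and p·y is free.

### 4.7 E5951

Here F = y·g with g = x·q and q ∈ Q(y). Use the guard x ≪ t. The possibilities for g are:

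1. ⟨x,⟨u,y⟩⟩ with u ∈ Y(y);
2. ⟨x,δy⟩ with κy = δy;
3. δδy with κy = δy and x = κδy;
4. δ⟨δy,y⟩ with x = δy;
5. δ⟨x,y⟩ with x = ⟨z,y⟩.

In types 3 and 4 we have x, g < y. Types 1–4 satisfy (C1); in type 4, ⟨δy,y⟩ is earlier than ⟨y,g⟩. Type 5 violates the guard. So the elements of W(y) = {g : ⟨y,g⟩ is coded} have types 1–4.

If κt = δt = k, then ρt = ⟨k,q⟩ with q ∈ Q(k). Thus

κt = δt implies ρt ∉ Y(λt).  (1)

If κy = δy = k, then y ∉ W(k), since y > k would give ρy ∈ Q(k), contrary to (1). So for a given y, type 4 excludes types 2 and 3.

Type 5 never occurs. It requires y ∈ W(u) for u = ⟨z,y⟩, and we consider the type of y. Type 1 is too high. Types 2 and 3 give κu = δu = z and y ∈ Y(z), contrary to (1). Type 4 gives y = δ⟨δu,u⟩ = λu = z, and so y ∈ W(y). This can only have type 2. Then both children of y equal δy, contradicting δy ≪ y.

Heights now give (C2). If y·g reduced, then g = ⟨y,g′⟩ with g′ ∈ W(y) ∩ Q(y). But ⟨u,y⟩ has none of the types 1–4, and neither does δy when κy = δy. ∎

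## 5 Laws with a common right factor

**Proposition 3.** E10218, E12234 and E12087 have infinite models.

In these laws the two children of the output t are x·c and u·c, with u ∈ Y(x). We call c the *base*. The children are distinct elements of Y(c), so no square is coded. We also get the *base rule*: a child that is not lower than its sibling is a free product with right child c.

Hence t determines c, x and u, and therefore all three variables. All of these are ≪ t. Only (C3) remains. If (C3) fails, then the right child q is a free product, since otherwise p > c > q.

### 5.1 E10218

The key is the base. Suppose v = x·y is the key of ⟨u,y⟩. Then u = x′·v and y = u′·v with u′ ∈ Y(x′).

If v = ⟨x,y⟩, then y = δv and u = ⟨x′,v⟩ ∉ Y(x). So v = δy, x = κy and y = ⟨u′,v⟩. The coding of y gives u′ = v·x and v ∈ Y(x). Since u ∈ Y(x) ∩ Y(v), we get v = ⟨∗,x⟩, and then u = δv and x′ = κv. Now u′ = ⟨v,x⟩ ∈ Y(x′) forces κv = x = ρv. This contradicts ρv ∈ Y(κv).

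### 5.2 E12234

The key is again the base. We first observe:

(2) If δt = ρt = d and c = κt, then κc = δc = d, and λt = ⟨w,c⟩ is uncoded.

The first part follows from d·c = d, and it gives ρc = ⟨d,d⟩. Suppose λt has a key k, so that w, c ∈ Y(k). Either k = ρc is an uncoded square, or c = δk. In both cases w = ⟨∗,k⟩ with k > d, contradicting w ∈ Y(d).

Now suppose p = u·y is the key of ⟨x,y⟩. Then y = x′·p and x = u′·p with u′ ∈ Y(x′).

If p = δy, then y = ⟨x′,p⟩. By (2), x′ = ⟨∗,u⟩ is uncoded and u > p. So u′ = ⟨∗,x′⟩, x = ⟨u′,p⟩ and u = δx. The base of x is x′, so p ∈ Y(x′). This is impossible, as x′ is uncoded and higher than p.

If p = ⟨u,y⟩, then y = δp and x′ = κp, and (2) gives δx′ = y. Also x = ⟨u′,p⟩, so u = δx and u′, p ∈ Y(κx). If κx = y, then u′ ∈ Y(δx′) ∩ Y(x′). Otherwise p = δκx and u′ = ⟨∗,κx⟩ with κx > x′, so u′ ∉ Y(x′).

### 5.3 E12087

Write t = [k,d,c] if t has key k, value d and base c. Then λt = (k·d)·c and ρt = d·c. The tree has *form I* if both these products with c are free, *form II* if ρt = δc, and *form III* if λt = δc.

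The proof rests on the following statement.

**S(t).** If t = ⟨a,t′⟩ has form III and t′ is coded, then a is coded and κt′ = λa > ρa. In particular a is not a square, κt′ ∉ Y(a), and a ∉ Y(κt′).

**Lemma 2.** Assume S(t). Let t = ⟨a,t′⟩ and t′ be coded, with a ∈ Y(κt′). Then t has form I, so δt = λt′ and a = ⟨κt·δt, ρt′⟩. Moreover ρt′ ≤ κt′ < δt and δt′ < δt.

*Proof.* S(t) excludes form III. In form II, a = ⟨∗,c⟩ with c > t′ > κt′, so a ∉ Y(κt′). In form I, a ∈ Y(κt′) gives ρt′ ≤ κt′. Since κt′ ≪ t′, the higher child of t′ is λt′. ∎

**Lemma 3.** Let t be coded with ρt ≤ κt, and let ⟨λt,δt⟩ be coded with value k. Then δt = ρt = k, and λt = ⟨κt·k, c⟩ with κc = δc = k.

*Proof.* Let t = [j,e,c]. Its higher child is λt = ⟨j·e,c⟩. So ⟨λt,e⟩ has base c, e = k·c and j·e ∈ Y(k). If ρt = e·c were free, then j > e, c, k. Then ⟨j,e⟩ ∈ Y(k) would give e = k, and e·c = k would not be free. Hence e = κc < c. So k·c reduces, and k = κc = e = δc = ρt. ∎

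**Lemma 4.** S(t) holds for every t.

*Proof.* We use induction on height. Let t = ⟨d,t₀⟩ have form III, with t₀ coded. Then t₀ = ⟨p,b⟩, where b = [k,d,c] and k ∈ Y(p).

By S(t₀), t₀ does not have form III. In form II we would have p = ⟨w,c₀⟩ with w ∈ Y(κc₀) and b = δc₀. Then k < b < p gives k = δp, and Lemma 2 gives k > b. So t₀ has form I:

b = ⟨L,R⟩, p = ⟨u,R⟩, u = κt₀·L.

Put m = k·d. We must show that d is coded and κt₀ = λd > ρd.

*Suppose b has form III.* Then L = δc and R = ⟨d,c⟩ > k, so k = δp. By the base rule for p, either u ∈ Y(c), or u = ⟨∗,L⟩ and R ∈ Y(L). Both contradict Y(δc) ∩ Y(c) = ∅.

*Suppose b has form II.* Then L = ⟨m,c⟩, κc = d and δc = R. If L is coded, Lemma 2 gives δL = λc > R, d, as well as ρc ≤ d and m = ⟨κL·δL, ρc⟩.

If u = ⟨∗,L⟩, then k = δp and p has base L, so R = δL, which is impossible. Hence u = δL and κt₀ = κL. Put m₁ = λm = κL·u. Either m = ⟨k,d⟩ and k = m₁ ∈ Y(u), or k < d < u. In both cases k ≠ ⟨∗,p⟩, so k = δp.

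Lemma 3, applied to c, gives ρc = k and u = ⟨d·k,c₂⟩ with κc₂ = δc₂ = k. Thus m = ⟨m₁,k⟩ and m₁ ≤ d < u. So m₁ = δu and κL = κu. Lemma 2, applied to u, gives m₁ > k and λ(d·k) = κu·m₁. Therefore m = δd, and d = ⟨κu,m₁⟩. Since δd > ρd, the left child is higher, as required.

*Suppose b has form I.* Then L = ⟨m,c⟩ and R = ⟨d,c⟩. If k = ⟨∗,p⟩, then m = ⟨k,d⟩, u = δL, and L has base d. This gives k ∈ Y(u), which is false. So k = δp.

If p has form II, then δL ≥ R, because either u = δL > R, or u = ⟨∗,L⟩ and R = δL. Then m > R, so m = ⟨k,d⟩ and L has base d. Hence c = δL·d = ⟨δL,d⟩ > R, which is false.

So p has base c, k = d and u ∈ Y(c). Hence u = δL, κt₀ = κL and m = ⟨d,d⟩. If L had form III, then c = ⟨u,∗⟩ and u = δc, contradicting S(L). So L has base d, with d = κL·u and c = u·d.

If c = ⟨u,d⟩, then u = δc and d is the higher child. Since d ∈ Y(u), the base of c is u, which gives u ∈ Y(u). So κd = u and d = ⟨κL,u⟩. Since u ≪ d, the left child is higher. ∎

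**Proof of (C3).** A failure gives a tree b = ⟨L,R⟩ = [k,d,c] and u ∈ Y(L) with k = u·R. Put m = k·d.

Suppose first that k = ⟨u,R⟩. Then L > k, so L = ⟨m,c⟩ and u = δL. In form I, m = ⟨k,d⟩ and L has base d. So k ∈ Y(u), R = u, and c = u·d > R, which is false. In form II, Lemma 2 gives u > d, R and λm ∈ Y(u). Then k = λm again forces R = u.

Hence R = [u,k,c₁]. If b had form II, then u = δL > R by Lemma 2. So b has form I or III. With n = u·k we have

R = ⟨d,c⟩, d = n·c₁, c = k·c₁.

Suppose R has form III. If b has form III, then κc = m ∈ Y(d), contradicting S(R). If b has form I, then m ≤ c and u < c. So u = δL, L has base c₁, and m ∈ Y(c₁) ∩ Y(δc₁). Hence R has form I or II, and d = ⟨n,c₁⟩.

Suppose m = ⟨k,d⟩. Then m ≥ c and m > u. So b has form I, u = δL, L has base d, and c = u·d. As c = k·c₁ is not ⟨u,d⟩, we get c = δd. If R has form II, this contradicts Lemma 2 for d. If R has form I, then c ≪ d forces n > c. So n = ⟨u,k⟩, d has base k, and c₁ = c·k > c, which is false. Therefore

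d = [k,m,c₂], n = (k·m)·c₂, c₁ = m·c₂.

Three cases remain.

*R has form II.* Lemma 2 for d gives c₁ = ⟨m,c₂⟩, n = ⟨k·m,c₂⟩, c₂ ≤ k < m and c < m. So b has form I and L = ⟨λc₁,δc₁⟩. Either n = ⟨u,k⟩ and u = k·m, or n = δk and u < k. Since ⟨k,m⟩ ∉ Y(L), both cases give k·m = δm and u = δL.

Lemma 3 for c₁ gives m = ⟨k·u,c₃⟩ with κc₃ = δc₃ = u. Lemma 2 for m then gives δm > u and λ(k·u) = k·δm. So n = δk and u, δm < k. This yields k = ⟨k,δm⟩, which is impossible.

*R and b have form I.* Here c = ⟨k,c₁⟩. If u = ⟨∗,L⟩, then n = ⟨u,k⟩ is the higher child of d, so u = k·m, which is false. Thus u = δL. If L had form II, then m > u, c, contradicting m ≪ d. So L has base c₁, u = k, m ∈ Y(c₁) and n = ⟨k,k⟩.

If d had form III, then m = δc₁, contradicting S(d). So c₂ = k and k·m = k. Then m is the higher child of c₁ = ⟨m,k⟩, contradicting m ∈ Y(c₁).

*R has form I and b has form III.* Here c = ⟨k,c₁⟩ = [m,L,c₃].

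If c₁ = ⟨m,c₂⟩ and k ≤ c₁, then c₃ = c₂, L = m and k = ⟨m,m⟩·c₂. Since n ∈ Y(k) ∩ Y(c₂), this last product is free. Then n = ⟨⟨k,m⟩,c₂⟩ ∉ Y(k).

Otherwise n is the higher child of d, and n > k. So n = ⟨u,k⟩, c₂ = k, u = k·m and c₁ = m·k. This last product reduces, or we would be in the previous case. Hence u = ⟨k,m⟩, k is the higher child of c, and u ∈ Y(L) gives L = m. So k = ⟨⟨m,m⟩,c₃⟩ and δk = c₁ = m·c₃. Since δk ≪ k, we get κc₃ = m and δk = δc₃. This contradicts Lemma 2 for k. ∎

## 6 Decoders with additional clauses

**Proposition 4.** E6820, E6895 and E9337 have infinite models.

We now specify the decoders directly, again by recursion on "earlier".

### 6.1 E6820 and E6895

Here F = y·((a·y)·(b·y)), with x = a and x = b respectively. A tree ⟨y,g⟩ is coded, with key y, by the first applicable clause of the table.

| Clause | Condition | Value for E6820 | Value for E6895 |
|---|---|---|---|
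| (i) | g = ⟨a·y,b·y⟩ | a | b |
| (ii) | y = ⟨d,d⟩ and κg = δg = d | g | ⟨g,y⟩ |
| (iii) | g = δ⟨δy,y⟩ | κy | not used |

For E6820 the decoder is low, and in (iii) we have g ≤ y. If e = δy, then ⟨e,y⟩ can be coded only by (i): clause (ii) would give e = ⟨e,e⟩, and (iii) would give y ≤ e. So, for E6820,

e = δy and δ⟨e,y⟩ = g imply λy = g·e and ρy ∈ Y(e).  (3)

For either law, no square ⟨y,y⟩ is coded. Clauses (i) and (ii) would make y a lower coded square. Clause (iii) would give λy = ⟨y,e⟩ by (3).

In (ii), y is therefore uncoded, and neither other clause applies. If (i) and (iii) both apply, then g ≤ y forces a = κy, and the values agree. No clause allows λg = y, so y·g is free whenever ⟨y,g⟩ is coded.

It remains to show that ⟨y,v·w⟩ is coded with value x, where v = a·y and w = b·y. If v·w is free, use (i). Otherwise w = ⟨v,y⟩ is coded, because v is not lower than δy.

**E6895.** The tree w is not coded by (ii), since then δy = d and v = ⟨d,d⟩ ∉ Y(y). So y = ⟨k,w′⟩ with k, w′ ∈ Y(v).

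Suppose v = δy. If y is coded by (ii), then k = ⟨d,d⟩, and v = ⟨w′,k⟩ has value d by (i). So k ∉ Y(v). If y is coded by (i), then ρw′ = v·k. If this product is free, then w′ ∉ Y(v). If it reduces, then k = ⟨v,v⟩ is a coded square.

So v = ⟨a,y⟩. Then y = ⟨d,d⟩ with d = δv, and v·w = κv = a. As y is uncoded, v is coded by (i), which gives d·a = d. Clause (ii) now gives ⟨y,a⟩ the value ⟨a,y⟩ = v = b = x.

**E6820.** If v = δy, use (iii). So let v = ⟨a,y⟩. The tree w is not coded by (ii), which would give λy = y.

Suppose w is coded by (iii), so that y = δ⟨e,v⟩ with e = δv. By (3), a = y·e and y ∈ Y(e). Since e < v, we have a = ⟨y,e⟩. Each clause then gives v the value λa or ρv, so e = y, contradicting y ∈ Y(e).

So w is coded by (i). Thus y = ⟨d,d⟩ with d = δv, and v·w = a. If v is coded by (i), then d·a = d, and (ii) gives ⟨y,a⟩ the value a = x. Clause (ii) would give v the value y ≠ d.

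Finally, suppose v is coded by (iii), so that d = κa and y = δ⟨e,a⟩ with e = δa. By (3), d = y·e and ρa ∈ Y(e), so κe = y. Since e > d and e ≠ ρa, the tree a is coded by (i), and ρa = ⟨⟨e,d⟩, z·d⟩ for some z. Hence e = z·d, so e = ⟨y,d⟩. No clause codes this tree, because y is uncoded and higher than d.

### 6.2 E9337

Here F = (x·y)·(y·(z·y)). Put N(y) = {⟨y,w⟩ : w ∈ Y(y)}. The clauses are:

- (i) t = ⟨x·y,n⟩ with n ∈ N(y) has key y and value x;
- (ii) t = ⟨n,k⟩ with n = ⟨k,w⟩ ∈ N(k) and k ∉ N(w) has key ⟨t,n⟩ and value k.

They are exclusive: if both applied, then w = y and k ∈ N(w). Values are lower than t, but the key in (ii) is higher than t. We have

δt = λt implies λt < ρt,  (4)

because this case requires (i) with x = x·y = δy.

Let w = z·y. The product y·w is free. Indeed, the key of ⟨z,y⟩ is either λy or higher than y. If w = δy had key y, then y = ⟨w,λw⟩ would contradict (4).

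Put n = ⟨y,w⟩ and v = x·y. If v·n is free, use (i). If it reduces by (ii), then v = ⟨n,y⟩ and F = w, so y·F = n = x.

Otherwise it reduces by (i). Then y = F·v and w ∈ N(v). As v is not lower than δy, we have w = ⟨v,y⟩. There are four cases.

- *v = ⟨x,y⟩ is coded by (i).* Then x = δv·κv = y·F.
- *v = ⟨x,y⟩ is coded by (ii).* Then x ∈ N(y) and F = κv = ⟨x·y,x⟩, so y·F = x by (i).
- *v = δy, and y = ⟨F,v⟩ is coded by (ii).* Then x = ⟨y,F⟩, λF = v and v ∉ N(ρF). So F is not coded by (ii), and y·F = ⟨y,F⟩ = x.
- *v = δy, and y = ⟨F,v⟩ is coded by (i).* Then v = ⟨x,w′⟩ ∈ N(x) and F = v·x. If v were the key of x, then w′ = λx = δx would violate (4). So F = ⟨v,x⟩. If x ∈ N(w′), then w′ = λx = δx, and (4) gives w′ ∉ N(ρx). Then v would have key F by (ii), although F·v = y is free. So x ∉ N(w′), and (ii) gives F the key y and the value x. ∎

## 7 Models with several keys

**Proposition 5.** E5837, E7587, E8485, E10222 and E18137 have infinite models.

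In this section a tree may have several keys. Every product not listed is free.

### 7.1 E5837

Define, by recursion on the height of the right factor:

- (i) y·⟨x,⟨y,q⟩⟩ = x for q ∈ Q(y);
- (ii) t·t = λk if t = ⟨k,⟨k,q⟩⟩, q ∈ Q(k) and k is a pair.

An element q ∈ Q(y) is either ⟨u,y⟩ with u ∈ Y(y), or satisfies y = ⟨q,⟨q,q′⟩⟩ with q′ ∈ Q(q). In both cases y·q is free. Since λq ≠ y, clause (ii) does not apply to ⟨y,q⟩. If x·⟨y,q⟩ is free, (i) gives the law. Otherwise λq = x and ρq ∈ Q(x).

For q of the second kind, F = y, and y·y = x by (ii). For q of the first kind, x ∈ Y(y) and y ∈ Q(x), and we show that this is impossible. If x = ⟨z,y⟩, then y ∈ Q(x) requires x = ⟨y,⟨y,∗⟩⟩. If x < y, then y = ⟨u′,x⟩ with u′ ≠ x. So x must be the value of y under (ii), which is lower than ρy.

### 7.2 E7587

Here and in Section 7.3 we define a relation y ⊢ t, read "y is a key of t", and put y·t = λt when it holds. A tree is coded if it has a key. Let a∘t consist of ⟨a,t⟩, together with λt if a ⊢ t. In these two subsections Y(t) denotes the union of the sets a∘t.

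Let ⊢ be the least relation such that y ⊢ ⟨x,q⟩ whenever u ∈ Y(x), p ∈ y∘u and q ∈ p∘y. The law follows once we show that x is never a key of such a q.

By induction on derivations,

(5) either q = ⟨p,y⟩, or q = λy, p ⊢ y and y < x.

In particular, a tree is higher than its keys. For the induction step, p ⊢ y gives p < y, so p = λu and y ⊢ u. If u = λx, then y < x. If u = ⟨p,x⟩, then (5) and p < y give ρx = y.

No square is coded. Let k ⊢ ⟨x,x⟩ with x lowest. By (5), x = ⟨p,k⟩ with p ∈ k∘u and u ∈ Y(x). This forces u = ⟨p,x⟩ and k ⊢ u. Hence p ∈ k∘u′ for some u′ ∈ Y(p). Either u′ = λp and p = ⟨k,k⟩ is coded, or u′ = ⟨p,p⟩ is coded. Both contradict minimality.

Suppose x ⊢ q. By (5), q = ⟨p,y⟩. There are u′ ∈ Y(p) and p′ ∈ x∘u′ such that either y = ⟨p′,x⟩, or y = λx, p′ ⊢ x and x < p.

If p = λu with y ⊢ u, then heights give u = ⟨p,x⟩. By (5), either y = ⟨x,x⟩ or x = ⟨y,y⟩ is then a coded square. So p = ⟨y,u⟩, and u′ is ⟨∗,p⟩ or y. Since p′ < y or p′ < x, we have x ⊢ u′. For u′ = ⟨∗,p⟩, (5) gives u = x or p = λx, and both are false. For u′ = y we get x ⊢ ⟨p′,x⟩, contrary to (5).

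### 7.3 E8485

Let ⊢ be the least relation such that, for all u ∈ Y(x):

- (i) y ⊢ ⟨x,⟨⟨u,y⟩,y⟩⟩;
- (ii) y ⊢ ⟨x,⟨λy,y⟩⟩ if u ⊢ y;
- (iii) y ⊢ ⟨x,λy⟩ if u ⊢ y and λy ⊢ y.

Call y *fixed* if λy ⊢ y. A *hook on y* is ⟨v,y⟩ with v = ⟨∗,y⟩ or v = λy. A key y of t is *small* if it comes from (i) or (ii); then ρt is a hook on y. It is *large* if it comes from (iii); then y is fixed, λy = ρt, and y has a key in Y(λt).

A fixed tree ⟨t,s⟩ has *type H*, with s a hook on t, or *type L*, with s = λt and t fixed. Hence neither hooks nor fixed trees are squares. No hook is fixed, since otherwise its left child would be a fixed square or its right child a square hook.

The keys of a fixed ⟨t,s⟩ are among the fixed trees ⟨s,s′⟩ and, when s is a hook, ρs. In type H each such s′ is a hook on s.

**Lemma 5.** (a) A fixed ⟨t,s⟩ has no key in Y(t). (b) ⟨u,y⟩ is never a key of y. (c) No square is coded.

*Proof.* (a) In type H, a key is t or has right child higher than t. In type L, ρs is lower than λt. A key ⟨s,s′⟩ in Y(t) would be the hook ⟨λt,t⟩, which is not fixed.

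(b) Take y lowest. The key ⟨u,y⟩ is large, so y = ⟨v,u⟩. It is fixed of type H and has a key in Y(v), which can only be u. If u ⊢ ⟨u,y⟩ comes from (i), then v = ⟨u′,u⟩ with u′ ≠ u, so u ∉ Y(v). If it comes from (ii), then v = λu and u has a key in Y(u). By minimality u is fixed. But u ∈ Y(v) makes u a square.

(c) By (a), ⟨y,y⟩ has no large key. A small key k must come from (ii), so y = ⟨λk,k⟩ and some u ∈ Y(y) is a key of k. If u = ⟨∗,y⟩, then u is large and y is a hook on ρk, which is false. So u = λy, k = ⟨t,s⟩ is fixed, and y = ⟨t,k⟩ is coded.

As k is not a hook, y has a large key ⟨k,s′⟩, which has a key in Y(t). In type H its keys are k and trees with right child higher than k. In type L they are fixed trees ⟨t,∗⟩ and, when t is a hook, ρt. Since hooks and fixed trees are not squares, none of these lies in Y(t). ∎

Let u = z·x and q = (u·y)·y. By (b), we have y ⊢ ⟨x,q⟩. It remains to exclude x ⊢ q.

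*Case 1: q = t, where y = ⟨t,s⟩ is fixed and u ⊢ y.* From u ∈ Y(x) we get x = ρu or λx = u. From x ⊢ t we get that x = ρρt, or that x is fixed with λx = ρt. These conditions are incompatible if u = t. If y has type H and u = ⟨s,s′⟩, then x > t, and x is a hook or has λx > t.

So y has type L, and t = ⟨s,s₂⟩ is fixed. If u = ⟨s,s′⟩ is fixed, there are three possibilities:

- x is a hook on s;
- x = λs;
- λx = u, where u ≠ s₂.

None is compatible with x ⊢ t, because s₂ is a hook on s or equals λs. If instead u = ρs and s is a hook, then s is not fixed, so s₂ is a hook on s. Heights then force x = s and λs = ρs, which is impossible.

In the remaining cases q = ⟨v,y⟩, where either v = ⟨u,y⟩, or v = λy and u ⊢ y.

*Case 2: x is a large key.* Then x = ⟨y,s⟩ is fixed and has a key k ∈ Y(v). Also u is ⟨z,x⟩ or y. If u ⊢ y, then u is large, which makes x a hook or y a fixed square. So v = ⟨u,y⟩.

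If k = u, then v is coded, contradicting (b) or (c). Otherwise k = ⟨s,v⟩ is fixed. If k has type H, then s = y and x is a square. If k has type L, then s is fixed and higher than y, hence a hook. Both are impossible.

*Case 3: x is a small key.* Then y = ⟨v′,x⟩ is a hook. For some u′ ∈ Y(v), either v′ = ⟨u′,x⟩, or v′ = λx and u′ ⊢ x.

If u ⊢ y, then u ∈ Y(x) makes x a square hook (for small u) or u a fixed square (for large u). So v = ⟨u,y⟩. If u′ = ⟨∗,v⟩, then u′ is a large key of x, and v is a hook on ρx, which is false. So u′ = u and v is coded. Using (b), either v′ = ⟨u,x⟩, or v′ = u = λx and x is fixed. In particular u < y.

A small key of v would be x. Clause (i) would then require u ∈ Y(u), and clause (ii) would contradict (a) for x. A large key of v has type H and has a key in Y(u). That key can only be y, which forces u = x. This is the final contradiction.

### 7.4 E10222

Add to T a unary constructor f that raises height by one. In this subsection, Q(t) consists of the trees ⟨u,t⟩ with u ∈ Y(t), together with s if t = fs. The rules are:

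- (i) t·ft = t;
- (ii) ⟨t,t⟩·q = ft for q ∈ Q(t);
- (iii) y·⟨x·y,q⟩ = x for q ∈ Q(y) and x ≠ y.

An *entry* at t is a key together with its value. By (ii), every t has the *outer* entry with key ⟨ft,ft⟩ and value fft. The other entries are *inner*. The only inner entry at fs is (i).

At ⟨a,q⟩, rule (ii) gives an inner entry when a ∈ Y(q), and rule (iii) needs y = ρq or y = fq. So the entries are defined by recursion on height. We prove three claims along this recursion.

(a) *Inner keys and values are ≤ t and differ from t.* Only the value x in (iii) needs comment. It is lower than x·y, or is the outer key of y and as high as x·y, or is an inner key of y. In each case x < t.

(b) *If t ∈ Q(y), then Y(y) ∩ Y(t) = ∅.* For y = ft, the elements of Y(y) are ⟨∗,y⟩, t and ffft, and (a) applies. For t = ⟨u,y⟩, claim (b) for the lower tree y shows that t has no entry (iii). So the elements of Y(t) are ⟨∗,t⟩, fft and fy, and none lies in Y(y).

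(c) *The keys and values at t are pairwise distinct, except for the key and value in (i).* By (b), two inner entries can only be entries (iii) at ⟨a,q⟩ with keys ρq and fq. Then a ∈ Y(ρq) ∩ Y(fq) forces a = q. The values are λq and q, and these four trees are distinct.

Thus the operation is well defined, a ↦ a·y is injective, y·y = ⟨y,y⟩, and q = (z·y)·y lies in Q(y).

If x = y, then F = fy, and (i) gives the law. If x ≠ y, then x·y ≠ ⟨y,y⟩. When q = ⟨u,y⟩, its only other key is the outer one, which is not in Y(y). When y = fq, its other keys are inner, and by (a) they are not in Y(y). So (x·y)·q is free, and (iii) gives the law.

### 7.5 E18137

Let Π(t) = {⟨a,t⟩ : a ∈ T}. In this subsection put Y(t) = Π(t) ∪ V(t), where recursively

- V(t) = {x} if t = ⟨z,⟨⟨x,z⟩,z⟩⟩;
- V(t) = Y(v) if t = ⟨z,⟨v,z⟩⟩ with v ∈ V(z);
- V(t) = ∅ otherwise.

By induction, every pair e ∈ V(t) has ρe < ρt. So the first two cases are exclusive, and t ∉ V(t). Unfolding the recursion gives

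Y(w) = Π(w₀) ∪ … ∪ Π(wₙ) ∪ E.

Here w₀ = w, wᵢ₊₁ = λρwᵢ, and E = V(wₙ) is empty or consists of one tree lower than wₙ. The set V(w) is the same union without Π(w₀).

**Lemma 6.** (a) If w = ⟨v,z⟩ with v ∈ Y(z), then V(w) = ∅. (b) The sets Y(x), for x ∈ Y(w), are pairwise disjoint. (c) If x ∈ V(w), then Y(x) ∩ Y(w) = ∅.

*Proof.* We use simultaneous induction on the height of w. If (a) fails, then z = ⟨v′,v⟩ and v ∈ V(z). Hence v = ⟨v″,v′⟩, v″ ∈ V(v′) and v ∈ Y(v″). This contradicts (c) for v′.

By (a), V(⟨y,wᵢ⟩) can be nonempty only if i = n, E = ∅ and y = ρwₙ. So at most one x₀ ∈ Y(w) has V(x₀) ≠ ∅. Pairs in V(x₀) have right child lower than wₙ. If E is nonempty, then x₀ can only be its element. These facts give (b). They also show that V(x) misses Y(w).

For (c), it remains to show that Π(x) misses Y(w). Heights show that it misses E. It meets Π(wⱼ) only if x = wⱼ. But x is either lower than wₙ or equal to ⟨∗,wᵢ⟩. In the latter case x = wⱼ needs j < i, and then ρwⱼ > wᵢ. ∎

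Define u·t = x when x ∈ V(t) and u ∈ Y(x). This is well defined by (b), and u·t ∈ Y(t) always. Put v = x·z. By (c), v·z is free. By (a), t = z·⟨v,z⟩ is free. Whether or not x·z reduces, x ∈ V(t). Hence (y·x)·t = x. This completes the proof of Proposition 5. ∎

## 8 Models with constant squares

**Proposition 6.** E18212, E6912, E11082, E12073 and E12857 have infinite models in which a·a is a constant e.

### 8.1 E18212

Let e be the leaf of T, and put a·a = e. Recursively, put e·⟨x,q⟩ = x in the following three cases:

- q = ⟨⟨x,z⟩,z⟩ for some z;
- x ≠ e and q = e·x;
- x = e and q = ⟨λz,z⟩ with λz ≠ e.

All other products are free. We must show that e·(x·q) = x for q = (x·z)·z. If x ≠ e, then q falls under the first case when z ≠ x and under the second when z = x. Also x·q is free.

Let x = e and v = e·z. If v = e, every remaining product is e. Otherwise z ≠ e and q = ⟨v,z⟩, where v is ⟨e,z⟩ or λz. The product e·q could reduce only if z were ⟨⟨v,z′⟩,z′⟩, ⟨e,v⟩ or λv. None of these is possible. So e·q is free, and the first or third case applies.

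### 8.2 E6912, E11082, E12073 and E12857

We adapt ETP's greedy construction of translation-invariant magmas [2] by adding a fixed point. Let Γ be the free group on s, t and countably many further generators. Juxtaposition now denotes its product. Given σ, τ ∈ Γ and f : Γ → Γ ∪ {e} with f(1) = e, define an operation on Γ ∪ {e} by

x·y = x f(x⁻¹y), x·e = xσ, e·x = xτ, e·e = e,

where x, y ∈ Γ and xe means e. Left translations are automorphisms. It therefore suffices to check the law for y = 1 and for (y,x) = (e,1).

Let y = 1, and parametrize x ∈ Γ by h as in the table. If v = f(h) and w = f(α) both lie in Γ, the law is the equation in the last column.

| Law | σ | τ | x | α | Required equation |
|---|---|---|---|---|---|
| E6912 | t⁻³ | t | h⁻¹ | h⁻¹vt | f(w) = h⁻¹ |
| E12857 | s | s⁻² | sh⁻¹ | v⁻¹hs⁻¹ | f(α⁻¹w) = sh⁻¹ |
| E12073 | s | t | h | v⁻¹h | f(vws) = h |
| E11082 | s | t | h | h⁻¹v | f(hws) = h |

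Start with f(1) = e and the following values.

- E6912: f(t²) = f(t⁻³) = 1.
- E12857: f(s) = f(s⁻²) = s.
- E12073: f(s³) = e, f(ts) = 1, f(s) = ts, f(s³ts) = s³, f(s⁴) = s³ts, f(t⁻¹) = t⁻²s⁻¹.
- E11082: f(sts) = e, f(s²) = 1, f(sts³) = sts, f(t) = t⁻¹s⁻¹.

These settle all instances with y = e, x = e or f(h) = e. The successive products, omitting z·z, are as follows.

| Law | (y,x) = (e,1) | (y,x) = (1,e) | y = 1, f(h) = e |
|---|---|---|---|
| E6912 | t⁻³, t⁻², t⁻¹, 1 | t, t², 1, e | e, e, t⁻³, 1 |
| E12857 | e, s, s², 1 | s, s⁻¹, 1, e | s, e, s⁻², s |
| E12073 | t, t⁻¹s⁻¹, t⁻¹, 1 | s, s², s³, e | e, ht, hts, h |
| E11082 | t, t⁻¹s⁻¹, t⁻¹, 1 | s, st, sts, e | e, hs, hs², h |

Call a finite partial f *closed* if every entry f(h) = v ∈ Γ satisfies one of two conditions: f(α) is undefined, or f(α) ∈ Γ and the required equation holds. For the first two laws we also require different entries to have different α.

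The initial functions are closed. For E12073, the entries at ts and s³ts have α = ts, and their required equations are among the initial values. The other values of α lie outside the domain. In the order of the table, they are {t⁻¹, t⁴}, {s⁻¹, s⁻⁴}, {s⁻¹t⁻¹s, st} and {s⁻², t⁻²s⁻¹}.

Let f be closed and undefined at h₀. Choose a generator c that is different from s and t and occurs neither in f nor in h₀. Put f(h₀) = c. For each old entry (h,v) with α = h₀, add its required equation with w = c.

| Law | Added arguments | α of the entry at h₀ | α of the added entries |
|---|---|---|---|
| E6912 | c | h₀⁻¹ct | c⁻¹h⁻¹t |
| E12857 | h₀⁻¹c | c⁻¹h₀s⁻¹ | hs⁻¹h₀⁻¹cs⁻¹ |
| E12073 | vcs | c⁻¹h₀ | h₀⁻¹cs |
| E11082 | hcs | h₀⁻¹c | s⁻¹c⁻¹ |

The added arguments contain c, so they are new. They are distinct: for the first two laws there is at most one, and for the others α together with either h or v determines the entry.

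Every new α contains c and differs from every added argument. The only possible coincidence is h₀⁻¹cs = vcs for E12073. It would give h = vh₀ = 1, but f(1) = e. For the first two laws, the two new values of α are distinct. So the extension is closed.

Enumerating Γ and taking the union of these extensions gives a total f, and hence a model. ∎

## 9 The classification

**Proposition 7.** E5834 implies x = y.

*Proof.* Juxtaposition again denotes the magma product. Put W(x) = {(zx)z : z arbitrary}. The law reads

y(x(yw)) = x for w ∈ W(x).  (L)

*Step 1.* Let w ∈ W(a) and x = a(zw). Then zx = a, so az ∈ W(x). Every element is a product, so every element lies in some W(x).

*Step 2.* If s ∈ W(t) and us ∈ W(u), then tt = t(u(t(us))) = u, by two uses of (L). So for each s, at most one u satisfies us ∈ W(u).

*Step 3.* Let w₁, w₂ ∈ W(u), and put z = u((uw₁)w₂) and v = zu. By Step 1, u(uw₁) ∈ W(z). Since u(u(uw₁)) = u, (L) gives uv = z. Hence v = (uv)u ∈ W(v), and u(vz) = u(v(uv)) = v. Since vz ∈ W(u), we also get u = u(u(u(vz))) = u(uv) = uz.

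*Step 4.* Call v *special* if v ∈ W(v). Special elements exist by Step 3. Let v be special, let w₁, w₂ ∈ W(v), and put k = v((vw₁)w₂). Step 3 gives v(kv) = k and vk = v. So kk = k(v(kv)) = v and v = (kk)k ∈ W(k). Now vk ∈ W(v) and kk ∈ W(k), so k = v by Step 2. In particular vv = v.

By (L), (vw₁)v = (vw₁)k = v, so v ∈ W(w₁). Then v(w₁v) = v(w₁(vv)) = w₁, and w₁w₁ = w₁(v(w₁v)) = v ∈ W(w₁). Step 2 with s = u = w₁ and t = v gives w₁ = v. Thus W(v) = {v}.

*Step 5.* Let v and v′ be special. Then (v′v)v′ = v, so v(v′v) ∈ W(v′) = {v′}. Hence v = v′(v(v′v)) = v′v′ = v′.

*Step 6.* Let u be arbitrary and v the special element. Since (uv)u = v, the element w₁ = v(uv) lies in W(u). Also uw₁ = v by (L). Apply Step 3 with this w₁. It gives z = u(vw₂), so vz = u by (L). Since zu is special, it also gives z = uv. Hence u = v(uv) ∈ W(u). So u is special, and u = v. ∎

**Theorem 1.** The 60 laws in the first thirty rows of the Appendix are Austin laws. The laws E5834 and E40037 have only trivial models. Consequently, of the 94 candidates other than E9663 and E36487, exactly 92 are Austin laws.

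*Proof.* Propositions 2–6 give countably infinite models for 14 + 3 + 3 + 5 + 5 = 30 laws. Their opposite magmas satisfy the duals. By the Fact in Section 2, all finite models of these laws are trivial. Proposition 7 and duality give the second statement. The remaining 32 candidates are Austin laws by [9, 10]. ∎

## 10 Related work

Identities without nontrivial finite models were studied by Austin [1] and Kisielewicz [6]. Ježek described free groupoids for short laws x = t [5]. Models can also be extracted from saturated clause sets [4], and the four ALPS classifications come from saturation [9]. Recent certificate-producing solvers use fixed, stored infinite models [7, 8].

The closest work is [10]. From it we take the tree carrier with default pairing and the use of size comparisons to exclude unwanted exceptional products. We add invariants proved by induction, products forced by degenerate instances, and keys that are higher than the trees they decode. The greedy and translation-invariant techniques of Section 8.2 come from ETP [2].

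The Twee experiment in [10] finds that two order-five laws imply x = y, without naming them. They are very likely E5834 and E40037, so we claim only the short proof of Proposition 7 and not its statement.

## 11 Limitations and future work

We do not decide E9663/E36487, so the classification of the 96 candidates is incomplete by one dual pair. Our attempts at a tree model for E9663 produce trees with several values of unbounded height, and we did not find invariants that control them. We also do not treat the 24 order-five laws whose finite models ETP left open. Formalizing the proofs given here would bring them to the standard of verification of [10].

## 12 Conclusion

Tree magmas controlled by height invariants, together with four models on a free group, give explicit infinite models for 60 more of ETP's order-five candidates. The number of candidates with an explicit infinite model rises from 32 to 92. Two candidates are trivial, and one dual pair is undecided.

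## Appendix. The 32 dual pairs without a model in [10]

Each law reads x = (right-hand side).

| Law | Right-hand side | Dual | Section |
|---|---|---|---|
| E5093 | y(y(y(x(zy)))) | E41179 | 4.1 |
| E5107 | y(y(y(z(xy)))) | E40951 | 4.1 |
| E5833 | y(x(y((zx)y))) | E40070 | 4.5 |
| E5837 | y(x(y((zy)y))) | E40221 | 7.1 |
| E5947 | y(y(x((zx)y))) | E40057 | 4.2 |
| E5951 | y(y(x((zy)y))) | E40208 | 4.7 |
| E6820 | y(y((xy)(zy))) | E39485 | 6.1 |
| E6878 | y(y((zx)(xy))) | E39126 | 4.2 |
| E6895 | y(y((zy)(xy))) | E39163 | 6.1 |
| E6912 | y(y((zz)(xy))) | E39214 | 8.2 |
| E7587 | y(x((y(zx))y)) | E38316 | 7.2 |
| E7763 | y(y((z(xz))y)) | E38565 | 4.2 |
| E8485 | y(x(((zx)y)y)) | E37519 | 7.3 |
| E9337 | y((xy)(y(zy))) | E36867 | 6.2 |
| E9603 | y((zx)(y(xy))) | E36514 | 4.5 |
| E10218 | y((xy)((zx)y)) | E35685 | 5.1 |
| E10222 | y((xy)((zy)y)) | E35836 | 7.4 |
| E11082 | y((x(yx))(zz)) | E34889 | 8.2 |
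| E11205 | y((y(xy))(zy)) | E35100 | 4.4 |
| E11280 | y((y(zy))(xy)) | E34778 | 4.4 |
| E12073 | y(((yx)x)(zz)) | E33998 | 8.2 |
| E12087 | y(((yx)z)(xz)) | E33884 | 5.3 |
| E12234 | y(((zx)y)(xy)) | E33883 | 5.2 |
| E12857 | y((x(y(zz)))y) | E33436 | 8.2 |
| E12883 | y((x(z(yx)))y) | E33020 | 4.6 |
| E13764 | y((x((zy)y))y) | E32294 | 4.3 |
| E13849 | y((y((xz)z))z) | E32281 | 4.3 |
| E13992 | y((z((xy)y))y) | E32280 | 4.3 |
| E18137 | (yx)(z((xz)z)) | E27863 | 7.5 |
| E18212 | (yy)(x((xz)z)) | E27859 | 8.1 |
| E5834 | y(x(y((zx)z))) | E40037 | 9 (trivial) |
| E9663 | y((zy)(x(xy))) | E36487 | open |
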